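# Regret Limits of Graph Structured Combinatorial Semi-Bandits under Imperfect Endogenous Feedback

Claude

*Autonomous unpublished manuscript*

**Abstract.** Structural equation models allow a combinatorial semi-bandit to transfer observations between super arms. For separable models with analytic edges, Bauschmann and Maghsudi give regret bounds whose time-dependent part is linear in the number $N$ of base arms. They propose to extend these bounds to noisy and to partially observed endogenous signals. We determine how far such extensions can go. If noisy signals are seen only at the $s\ge3$ selected nodes, the worst-case exponent of the horizon $T$ is exactly $2/(2+\alpha)$, where $\alpha$ is a harmonic measure in the domain of analyticity. Every exponent in $(2/3,1)$ occurs. For $s=2$, the minimax regret is $T^{1-\Theta(1/N)}$. If all nodes are seen, exponentially small noise already forces regret $\Omega(N^s)$ for fixed $s$, even with quadratic edges and bounded signals.

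## I. Introduction

In a *combinatorial semi-bandit*, an agent repeatedly selects at most $s$ out of $N$ base arms. There are too many such *super arms* to try each one, so she has to predict the payoff of some from observations of others.

A *Structural Equation Model* (SEM) supports such predictions. The selected arms inject *exogenous* signals into a graph, the edges transform them, and the resulting *endogenous* signals add up to the payoff. Bauschmann and Maghsudi [1] generalize the linear edges of [2] to analytic functions. With exact endogenous observations, they state regret bounds $\mathcal O(N\ln^2T)$ and $\mathcal O(N\sqrt T\ln T)$, up to gap-dependent factors and an initialization term.

Their Appendix B proposes two extensions. The order of the bounds should survive *noise* on the endogenous observations, which their experiments include. And if only the *selected nodes* are observed, tracking pairs of base arms should replace $N$ by about $N^2$. We study what any policy can achieve in these settings.

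**Literature Overview.** The benchmark used in [1] is the *lower bound* $\Omega(N\ln T/\Delta_{\min})$ for known reward functions [3]. The causal bandit lower bounds of [4], [5] have order $\sqrt T$, with factors that grow with the depth of the graph. Exponential lower bounds are known for causal models with exponentially many parameters [6], and for neural rewards whose internal nodes are hidden [7]. In contrast, a quadratic separable SEM has $\mathcal O(N^2)$ parameters, and we allow every node to be observed.

Hiding the unselected nodes also hides the payoff, which yields a *partial monitoring* problem. Finite games have regret exponents $0$, $1/2$, $2/3$ or $1$ [8]. Lattimore [9] constructs infinite games with any exponent in $[1/2,1]$. Here the exponent has to be found for a given model.

The *identifiability* of networks with additive analytic edges from noiseless data is studied in [10], [11]. We need quantitative stability, for which we borrow the inversion of response matrices from modular response analysis [12]. That harmonic measure governs *analytic continuation* is classical [13]. Sharp numerical versions appear in [14], [15], and [16] obtains minimax rates for offline extrapolation beyond overlap. In those works the observation region is prescribed. In our problem it depends on the unknown graph and on the agent's choices.

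**Contribution.** We prove three results for acyclic graphs.

1. If only the selected nodes are observed and $s\ge3$, the best exponent of $T$ valid for all graph sizes is $2/(2+\alpha)$. The corresponding gap dependence is $\Delta_{\min}^{-2/\alpha}$. Exploring *triples* attains both exponents.
2. Pairs are much weaker. For $s=2$, the minimax regret is $T^{1-\Theta(1/N)}$. Even with polynomial edges of bounded degree, regret can stay linear for $2^N$ rounds.
3. If all nodes are observed with noise, both the initial regret and the coefficient of $\ln T$ can be of order $\binom{\lfloor N/2\rfloor}{s}$.

**Outline.** Section II specifies the problem, and Section III the policy behind our upper bounds. Section IV states the results, and Section V evaluates the exponents. Section VI concludes. Proofs are in the appendix.

**Notation.** We write $\mathbf y[i]$ for vector entries, $\mathbf e_i$ for unit vectors, and $\|f\|_K=\sup_K|f|$. Super arms are identified with subsets of $[N]$. Unless stated otherwise, $c,C>0$ may depend on all fixed parameters, including $N$, but not on the horizon, the gap or the instance.

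## II. Problem Statement

We use the model of [1], with $2\le s<N$. In round $t$, a vector $\mathbf b_t\in[0,1]^N$ is drawn independently from an unknown product distribution. The agent selects $\mathbf x_t\in\{0,1\}^N$ with at most $s$ ones, and the exogenous vector is $\mathbf z_t=\mathbf x_t\odot\mathbf b_t$. We call $\mathbf z\in[0,1]^N$ *admissible* if it has at most $s$ nonzero entries.

An unknown operator $\mathbf F=(f_{ij})$ places analytic functions with $f_{ij}(0)=0$ on the edges of a directed acyclic graph (DAG). The endogenous vector $\mathbf y=\mathbf y^{\mathbf F}(\mathbf z)$ solves
$$\mathbf y[i]=\mathbf z[i]+\sum_{j\ne i}f_{ij}(\mathbf y[j]),\qquad i\in[N].\tag{1}$$
The expected payoff is $\mu(\mathbf x)=\mathbb E[\mathbf 1^\top\mathbf y^{\mathbf F}(\mathbf x\odot\mathbf b)]$. The *gap* of $\mathbf x$ is $\max\mu-\mu(\mathbf x)$, and $\Delta_{\min}$ is the smallest positive gap. The *regret* $\mathcal R(T)$ is the expected sum of the gaps of $\mathbf x_1,\dots,\mathbf x_T$.

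The agent sees $\mathbf z_t$ exactly. The endogenous *readings* are $\mathbf y^{\mathbf F}(\mathbf z_t)+\boldsymbol\xi_t$, with independent $\boldsymbol\xi_t\sim\mathcal N(\mathbf 0,\sigma^2\mathbf I)$ and $\sigma>0$. Under *strong feedback* she receives all readings. Under *masked feedback* she receives those of the selected nodes. The payoff is not reported separately.

## III. Decision-Making Strategy

### A. Solution Space

Fix a signal range $J=[-R,R]$ with $R\ge\max\{s,4\}$. Let $\Omega\supset J$ be a bounded, simply connected domain in $\mathbb C$, symmetric about the real axis, and put $D=\sup_{\zeta\in\Omega}|\zeta|>4$.

Let $\mathcal H$ consist of the holomorphic functions on $\Omega$ that are real on $J$, vanish at $0$, and have finite norm
$$\|f\|_{\mathcal H}^2=\frac1{\operatorname{area}(\Omega)}\int_\Omega|f|^2 .$$
This Bergman space is a reproducing kernel Hilbert space of the kind admitted for Algorithm 2 of [1]. We have $\|f\|_{\mathcal H}\le\|f\|_\Omega$. The mean value inequality gives $\|f\|_K\le C_K\|f\|_{\mathcal H}$ for compact $K\subset\Omega$.

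The class $\mathcal F$ contains all operators on DAGs such that $\sum_j\|f_{ij}\|_{\mathcal H}^2\le\theta$ for every $i$, and $\mathbf y^{\mathbf F}(\mathbf z)\in J^N$ for every admissible $\mathbf z$. Neither the graph nor its order is known. We write $\|\mathbf F\|_J=\max_{i,j}\|f_{ij}\|_J$, and let $\mathcal F_n\subset\mathcal F$ be a smallest $1/n$-net in this norm.

### B. Algorithm

Let $\mathcal S$ be the family of all super arms of size $\min\{s,3\}$.

> **Algorithm 1** (input: $n$)
> 1. Play every $S\in\mathcal S$ for $n$ rounds.
> 2. Choose $\hat{\mathbf F}\in\mathcal F_n$ to minimize the squared error between $\mathbf y^{\hat{\mathbf F}}(\mathbf z_t)$ and the readings of the selected nodes.
> 3. For $\tau\in[n]$, let $\hat{\mathbf b}_\tau[i]$ be the $\tau$th observed input of base arm $i$.
> 4. In all remaining rounds, play a maximizer of $\hat\mu(\mathbf x)=\frac1n\sum_\tau\mathbf 1^\top\mathbf y^{\hat{\mathbf F}}(\mathbf x\odot\hat{\mathbf b}_\tau)$.

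The policy serves to match our lower bounds. We make no claim about its running time.

## IV. Theoretical Analysis

The bracket after each theorem points to its proof.

**Assumption IV.1.** The operator lies in $\mathcal F$, where $\theta\ge sD^4$. Every $\mathbf b[i]$ has a density of at least $\ell\in(0,1]$ on $[0,1]$.

Let $\mathcal R^*(T)$ be the minimax regret over these instances under masked feedback. Let $\mathcal R^*_\Delta(T)$ be the same quantity over the instances with $\Delta_{\min}\ge\Delta$. Policies may know $T\ge2$, $\Delta\le1$ and all parameters of the class.

Let $\Phi$ map $\Omega\setminus[0,1]$ conformally onto an annulus $\{1<|w|<\rho\}$, with $[0,1]$ corresponding to the inner circle. The *harmonic measure* of $[0,1]$ is $\omega=1-\ln|\Phi|/\ln\rho$, extended by $1$ on $[0,1]$. We set
$$\alpha=\min_{\zeta\in J}\omega(\zeta)\in(0,1).$$

**Theorem IV.2.** *Let $s\ge3$ and $N\ge s+5$.*

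*(i) For every $\beta\in(0,\alpha)$, Algorithm 1 with suitable $n$ gives*
$$\mathcal R^*(T)\le CT^{2/(2+\beta)},\qquad \mathcal R_\Delta^*(T)\le C\Delta^{-2/\beta}\ln T .$$

*(ii) For every $\beta\in(\alpha,1)$, if either $N$ or $\theta$ is sufficiently large, then*
$$\mathcal R^*(T)\ge cT^{2/(2+\beta)}.$$
*Moreover, for all sufficiently small $\Delta$,*
$$\mathcal R^*_\Delta(T)\ge c\min\{T\Delta,\Delta^{-2/\beta}\},\qquad \liminf_{T\to\infty}\frac{\mathcal R^*_\Delta(T)}{\ln T}\ge c\Delta^{-2/\beta}.$$
[Appendix B]

The exponent therefore never exceeds $2/(2+\alpha)$, and it converges to this value as $\max\{N,\theta\}\to\infty$.

The obstacle is that reading a node uses one of the $s$ selections. Some signal levels are reached only when all $s$ selections are spent elsewhere, so the edge functions must be extrapolated to those levels. Triples reveal every edge on $[0,1]$, and one extrapolation then suffices regardless of depth. With pairs, depth enters the exponent.

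**Theorem IV.3.** *Let $s=2$ and $N\ge12$. There is $c_1>0$, depending only on $\Omega,R,\theta$, such that*
$$cT^{1-7\ln D/N}\le\mathcal R^*(T)\le CT^{1-c_1/N}.$$
*There are also two instances with polynomial edges of absolutely bounded degree, signals in $[-4,4]$ and $\Delta_{\min}\ge c$, such that every policy has regret at least $c\min\{T,2^N\}$ on one of them. Here $c$ depends only on $\Omega$ and $\sigma$.* [Appendix C.1]

Strong feedback provides a noisy payoff and thus restores the rate $\sqrt T$. It does not restore linearity in $N$.

**Theorem IV.4.** *Consider strong feedback with $s\ge2$ and $\sigma\le1$. Put*
$$\Lambda=(s+1)\ln N+2\ln(1/\sigma)+5,\qquad K=\binom{\lfloor N/2\rfloor}{s},$$
*and suppose that $N\ge100s\Lambda^2$. There is a finite family of instances with $\mathcal O(N)$ edges, each a polynomial of degree at most two with coefficients in $[-2,2]$, with signals in $[-4,4]$ and densities at least $1/s$, such that for an absolute constant $c>0$:*

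*(i) Every policy has $\mathcal R(T)\ge c\min\{T,K\}$ on some member with $\Delta_{\min}\ge c$.*

*(ii) On one fixed member, $\liminf_T\mathcal R(T)/\ln T\ge c\sigma^2K$ for every policy whose regret is $o(T^a)$ for all $a>0$ throughout the family.* [Appendix C.2]

For fixed $s$, part (i) gives $\Omega(N^s)$ down to noise levels $\sigma=e^{-\Theta(\sqrt N)}$. At $\sigma=0$, one pull of each base arm identifies the member. For fixed $\sigma$ and growing $s$, the bound reaches $\exp(\Omega(N^{1/3}))$. For fixed $s$ and $\sigma$, part (ii) is within a factor $\mathcal O(N)$ of a UCB policy that sums the readings and ignores the graph.

*Remark IV.5.* The lower bounds of Theorems IV.2 and IV.3 need only one masked, noisy node. They hold if the agent knows the graph and the input distributions and sees all other nodes exactly. That node has no outgoing edges, so its noise may equally be model noise as in [1, Thm. IV.6].

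*Remark IV.6.* Our results do not contradict the theorems of [1] for exact observation of all endogenous signals. For the proposed extensions, they bound the constants from below. Any guarantee $T_0+A\ln^2T$ that holds for all $T\ge2$ needs $T_0+A$ of order at least $\Delta^{-2/\beta}/\ln^2(1/\Delta)$, $2^N/N^2$ and $K/\ln^2K$ on our three families. To see this, take $T$ of order $\Delta^{-1-2/\beta}$, $2^N$ and $K$.

## V. Numerical Analysis

The exponents have a closed form when $\Omega$ is the ellipse with foci $0,1$ whose semi-axes sum to $\rho/2$. Then $\Phi(\zeta)=2\zeta-1+2\sqrt{\zeta^2-\zeta}$, and $\omega$ is smallest on $J$ at $-R$. Hence
$$\alpha=1-\frac{2\ln(\sqrt R+\sqrt{R+1})}{\ln\rho},$$
which takes every value in $(0,1)$. For $R=4$ and $s\in\{3,4\}$, the formula gives:

| $\rho$ | $\alpha$ | Exponent of $T$ | Exponent of $1/\Delta$ |
|---|---|---|---|
| $20$ | 0.036 | 0.982 | 55.2 |
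| $100$ | 0.373 | 0.843 | 5.4 |
| $10^4$ | 0.687 | 0.744 | 2.9 |

## VI. Conclusion

Masking one noisy node turns graph learning into analytic continuation, and harmonic measure then fixes the regret exponent. Triples attain this exponent, whereas pairs do not. Observation noise alone can make the regret as large as the number of super arms.

We have not determined the exact exponent for each fixed pair $(N,\theta)$, nor optimized the dependence of our upper-bound constants on $N$. Upper bounds for cyclic graphs are not covered either.

## References

[1] C. Bauschmann and S. Maghsudi, "Graph structured combinatorial semi-bandit with nonlinear reward associations through separable signals," arXiv:2606.14650, 2026.

[2] B. Nourani-Koliji, S. Ghoorchian, and S. Maghsudi, "Linear combinatorial semi-bandit with causally related rewards," *IJCAI*, 2022.

[3] N. Merlis and S. Mannor, "Tight lower bounds for combinatorial multi-armed bandits," *COLT*, 2020.

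[4] B. Varici, K. Shanmugam, P. Sattigeri, and A. Tajer, "Causal bandits for linear structural equation models," *JMLR*, 2023.

[5] Z. Yan, D. Wei, D. Katz-Rogozhnikov, P. Sattigeri, and A. Tajer, "Causal bandits with general causal models and interventions," *AISTATS*, 2024.

[6] S. Feng, N. Xiong, and W. Chen, "Combinatorial causal bandits without graph skeleton," arXiv:2301.13392.

[7] K. Dong, J. Yang, and T. Ma, "Provable model-based nonlinear bandit and reinforcement learning: Shelve optimism, embrace virtual curvature," *NeurIPS*, 2021.

[8] G. Bartók, D. Foster, D. Pál, A. Rakhlin, and C. Szepesvári, "Partial monitoring: Classification, regret bounds, and algorithms," *Math. Oper. Res.*, 2014.

[9] T. Lattimore, "Minimax regret for partial monitoring: Infinite outcomes and Rustichini's regret," *COLT*, 2022.

[10] R. Vizuete and J. M. Hendrickx, "Nonlinear network identifiability: The static case," arXiv:2309.06854.

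[11] R. Vizuete and J. M. Hendrickx, "Nonlinear identifiability of directed acyclic graphs with partial excitation and measurement," arXiv:2409.03559.

[12] B. N. Kholodenko et al., "Untangling the wires: A strategy to trace functional interactions in signaling and gene networks," *PNAS*, 2002.

[13] T. Ransford, *Potential Theory in the Complex Plane*. Cambridge Univ. Press, 1995, Sec. 4.3.

[14] L. Demanet and A. Townsend, "Stable extrapolation of analytic functions," *Found. Comput. Math.*, 2019.

[15] L. N. Trefethen, "Quantifying the ill-conditioning of analytic continuation," *BIT*, 2020.

[16] "Extrapolation beyond overlap: Minimax risk and model sensitivity," arXiv:2612.45279.

[17] T. Lattimore and C. Szepesvári, *Bandit Algorithms*. Cambridge Univ. Press, 2020.

## Appendix

### A. COMPARISON

| Work | Setting | Regret |
|---|---|---|
| [1] | All endogenous signals, exact | $\mathcal O(N\ln^2T)$ or $\mathcal O(N\sqrt T\ln T)$, instance-dependent |
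| [3] | Known reward function | $\Omega(N\ln T/\Delta_{\min})$ |
| Thm. IV.4 | All endogenous signals, noisy, fixed $s$ | $\Omega(\sigma^2N^s\ln T)$ |
| Thm. IV.2 | Selected nodes, noisy, $s\ge3$ | Worst-case exponent $2/(2+\alpha)$ |
| Thm. IV.3 | Selected nodes, noisy, $s=2$ | $T^{1-\Theta(1/N)}$ |

### B. PROOF OF THEOREM IV.2

#### 1) Notations

Choose $r\in(0,1]$ such that the closed complex $r$-neighborhood of $J$ lies in $\Omega$. On this convex set, every edge function satisfies $|f|,|f'|\le\kappa$, for some $\kappa\ge1$ depending only on $\Omega,R,\theta$. Put $\lambda=1+\kappa$.

For $\mathbf F,\tilde{\mathbf F}\in\mathcal F$ with responses $\mathbf y,\tilde{\mathbf y}$, define
$$\operatorname{dist}(\mathbf F,\tilde{\mathbf F})^2=\sum_{S\in\mathcal S}\sum_{i\in S}\int_{[0,1]^S}\big(\mathbf y(\mathbf z)[i]-\tilde{\mathbf y}(\mathbf z)[i]\big)^2\,d\mathbf z .$$

In our constructions, the *twin* of a node $v$ is a node $v'$ with $\mathbf y[v']=\mathbf z[v']-\mathbf y[v]$. It cancels $\mathbf y[v]$ in the payoff. Nodes called *sources* or *decoys* have no incoming edges. Unused nodes are isolated.

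#### 2) Auxiliary Results

**Lemma B.1.** *The following hold uniformly over $\mathcal F$.*

*(a) $\|\mathbf y(\mathbf z)-\tilde{\mathbf y}(\mathbf z)\|_\infty\le C\|\mathbf F-\tilde{\mathbf F}\|_J$ for admissible $\mathbf z$.*

*(b) $\ln|\mathcal F_n|\le C\ln^2(2n)$.*

*(c) Let $\varepsilon\in(0,1)$, $i\in S\in\mathcal S$ and $\delta=\operatorname{dist}(\mathbf F,\tilde{\mathbf F})$. Then $\mathbf y[i]-\tilde{\mathbf y}[i]$ has norm at most $C_\varepsilon\delta^{1-\varepsilon}$ in $C^1([0,1]^S)$.*

*Proof.* (a) Use induction along a topological order of $\mathbf F$ in
$$\mathbf y[i]-\tilde{\mathbf y}[i]=\sum_j\big(f_{ij}(\mathbf y[j])-f_{ij}(\tilde{\mathbf y}[j])\big)+\sum_j(f_{ij}-\tilde f_{ij})(\tilde{\mathbf y}[j]).$$

(b) Cover $J$ by finitely many intervals of radius $r/2$ centered in $J$. On each, $\mathcal O(\ln 2n)$ Taylor coefficients, rounded to $\mathcal O(\ln 2n)$ bits, determine an edge function within $1/(2n)$. Keep one operator for each resulting code.

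(c) Perturb an admissible $\mathbf z$ by at most $h\le r\lambda^{-N}$ in each complex coordinate. By induction, the $j$th node in topological order moves by at most $h\lambda^{j-1}\le r$. Cauchy's estimates therefore bound all derivatives of $\mathbf y$ of any fixed order $m$, uniformly over $\mathcal F$ and admissible points.

Let $u=\mathbf y[i]-\tilde{\mathbf y}[i]$. On a subcube of side $h\le1$, compare $u$ with its Taylor polynomial of degree $m-1$. Norm equivalence for polynomials, rescaled in dimension at most three, gives
$$\|u\|_{C^1}\le C_m(h^{-5/2}\delta+h^{m-1}).$$
For $\delta\le1$, take $h=\delta^{1/m}$ with $m\ge5/(2\varepsilon)$. For $\delta>1$, the derivative bounds suffice. $\square$

The next lemma is the classical two-constants theorem [13].

**Lemma B.2.** *Let $U$ be a bounded simply connected domain, and let $I\subset U$ be a compact segment with harmonic measure $\omega_{U,I}$. If $E\subset U$ is compact and $0<\beta<\min_E\omega_{U,I}$, there is a compact $E'\subset U$ such that every holomorphic $f$ on $U$ satisfies*
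$$\|f\|_E\le\|f\|_I^\beta\,\|f\|_{E'}^{1-\beta}.$$

*Proof.* Map $U\setminus I$ onto an annulus. Apply Hadamard's three-circles theorem, with the inner radius tending to $1$ and the outer radius close to that of the annulus. $\square$

We also need nearly extremal functions of one sign, so that expectations do not cancel. They come from Faber's classical construction.

**Lemma B.3.** *Let $\zeta_*\in J$ satisfy $\omega(\zeta_*)=\alpha$, and let $\beta>\alpha$. There are $\eta\in(0,1]$ and a neighborhood $V$ of $\zeta_*$ in $J$ such that, for every sufficiently small $\delta$, some $g\in\mathcal H$ satisfies*
$$\|g\|_\Omega\le\tfrac18,\qquad g\ge0\text{ on }J,\qquad g\le\delta\text{ on }[-\eta,1+\eta],\qquad g\ge\delta^\beta\text{ on }V.$$

*Proof.* Choose $1<\rho_1<\rho_2<|\Phi(\zeta_*)|$ such that $\beta':=\ln(\rho/\rho_2)/\ln(\rho/\rho_1)<\beta$. Let $\Gamma_a=\{|\Phi|=a\}$, oriented positively. Choose $\eta$ so that $[-\eta,1+\eta]$ lies strictly inside $\Gamma_{\rho_1}$. Choose $V$ outside $\Gamma_{\rho_2}$. Define
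$$Q_m(\zeta)=\frac1{2\pi\mathrm i}\oint_{\Gamma_a}\frac{\Phi(w)^m}{w-\zeta}\,dw,$$
where $\Gamma_a$ is any level curve surrounding $\zeta$. By Cauchy's theorem, this defines a holomorphic function on $\Omega$.

Taking $a=\rho_1$ gives $|Q_m|\le C\rho_1^m$ on $[-\eta,1+\eta]$. On $\{|\Phi|\ge\rho_2\}$, moving the contour to $\Gamma_{\rho_1}$ crosses the pole and gives $|Q_m-\Phi^m|\le C\rho_1^m$. Thus $|Q_m|\ge\rho_2^m/2$ on $V$ for large $m$. The maximum principle also gives $\|Q_m\|_\Omega\le C\rho^m$.

For a small constant $c$, put
$$g(\zeta)=c\rho^{-2m}\zeta^2Q_m(\zeta)\overline{Q_m(\bar\zeta)}.$$
Then $g\in\mathcal H$, $\|g\|_\Omega\le1/8$, and $g\ge0$ on $J$. It is at most $C(\rho_1/\rho)^{2m}$ on $[-\eta,1+\eta]$ and at least $c'(\rho_2/\rho)^{2m}$ on $V$. Take the least $m$ for which the first bound is at most $\delta$. The second is then at least $c''\delta^{\beta'}$, which exceeds $\delta^\beta$ for small $\delta$. $\square$

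**Lemma B.4.** *Suppose that $\|\mathbf F-\tilde{\mathbf F}\|_J\le C\operatorname{dist}(\mathbf F,\tilde{\mathbf F})^{\beta_0}$ on $\mathcal F$, where $0<\beta_0\le1$. Then both bounds of Theorem IV.2(i) hold for every $\beta\in(0,\beta_0)$.*

*Proof.* Let $\mathbf F$ be the true operator and $n\ge\ln T$. For $\tilde{\mathbf F}\in\mathcal F_n$, let $\mathbf d_t$ be $\tilde{\mathbf y}(\mathbf z_t)-\mathbf y(\mathbf z_t)$ with the unselected entries set to zero. The excess squared error of $\tilde{\mathbf F}$ over $\mathbf F$ is
$$X(\tilde{\mathbf F})=\sum_t\big(\|\mathbf d_t\|_2^2-2\mathbf d_t^\top\boldsymbol\xi_t\big).$$
Exploration rounds are independent, the $\mathbf d_t$ are bounded, and the input densities on each cube are at least $\ell^3$. Integrating out the noise gives
$$\mathbb E\,e^{-X(\tilde{\mathbf F})/(4\sigma^2)}=\prod_t\mathbb E\,e^{-\|\mathbf d_t\|_2^2/(8\sigma^2)}\le e^{-cn\operatorname{dist}(\mathbf F,\tilde{\mathbf F})^2}.$$
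By Markov's inequality and a union bound, with probability at least $1-1/T$,
$$cn\operatorname{dist}(\mathbf F,\hat{\mathbf F})^2\le X(\hat{\mathbf F})/(4\sigma^2)+\ln(T|\mathcal F_n|).$$

The net point nearest to $\mathbf F$ has $\|\mathbf d_t\|_2\le C/n$ by Lemma B.1(a). A Gaussian tail bound shows that its excess error, and hence $X(\hat{\mathbf F})$, is at most $C\ln T$ with probability at least $1-1/T$. By Lemma B.1(b), for any $\varepsilon>0$,
$$\operatorname{dist}(\mathbf F,\hat{\mathbf F})^2\le C\,\frac{\ln^2(2n)+\ln T}{n}\le C_\varepsilon\Big(\frac{\ln T}n\Big)^{1-\varepsilon}.$$

The vectors $\hat{\mathbf b}_\tau$ are independent copies of $\mathbf b$. Apply Hoeffding's inequality to the true payoff of each super arm at these vectors. Then replace $\mathbf F$ by $\hat{\mathbf F}$, using the hypothesis and Lemma B.1(a). For any $\beta_1\in(\beta,\beta_0)$, with probability at least $1-3/T$,
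$$\max_{\mathbf x}|\hat\mu(\mathbf x)-\mu(\mathbf x)|\le\epsilon_n:=C(\ln T/n)^{\beta_1/2}.$$
Gaps are bounded by $2NR$, so $\mathcal R(T)\le Cn+2T\epsilon_n$. The last term can be dropped if $2\epsilon_n<\Delta_{\min}$. The choices $n=\lceil T^{2/(2+\beta_1)}\ln T\rceil$ and $n=\lceil C\Delta^{-2/\beta_1}\ln T\rceil$ give the two bounds. $\square$

For the lower bounds, consider two instances $\mathbf F^\pm$ with uniform inputs. They differ only in the sign of the edges entering a *probe* node $k$, which has no outgoing edges. Thus $\mathbf y[k]=\mathbf z[k]\pm P(\mathbf z)$ for some function $P$. We call them a *$(\delta,\Delta)$-pair* if:

- **(P1)** The payoff is $\mathbf w^\top\mathbf z\pm P(\mathbf z)$. Here $\mathbf w$ equals $2$ on a set $W\not\ni k$ of $s+1$ nodes, and takes values in $\{0,1\}$ elsewhere.
- **(P2)** We have $|P|\le1/8$ on admissible inputs, and $|P|\le\delta$ whenever $k$ is selected.
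- **(P3)** The mean of $P$ is the same on all $s$-subsets of $W$ except one, called $A$, on which it is larger by $\Delta>0$.

**Lemma B.5.** *Both instances of a $(\delta,\Delta)$-pair have $\Delta_{\min}=\Delta$. Their minimax regret $\bar{\mathcal R}$ under masked feedback satisfies*
$$\bar{\mathcal R}(T)\ge\min\Big\{\frac{\sigma^2}{8\delta^2},\frac{T\Delta}{8e}\Big\},\qquad\liminf_{T\to\infty}\frac{\bar{\mathcal R}(T)}{\ln T}\ge\frac{\sigma^2}{8\delta^2}.$$

*Proof.* The $s$-subsets of $W$ have expected payoff at least $s-1/8$. All other super arms have at most $s-3/8$, so their gaps are at least $1/4\ge\Delta$. Hence $A$ is uniquely optimal under $\mathbf F^+$, it has gap $\Delta$ under $\mathbf F^-$, and $\Delta_{\min}=\Delta$ in both.

Fix a policy, with regrets $\mathcal R^\pm$ and laws $\mathbb P^\pm$. Only rounds that select $k$ distinguish the instances. Each contributes at most $2\delta^2/\sigma^2$ to the divergence and at least $1/4$ to the regret. The chain rule gives $\mathrm{KL}(\mathbb P^+\|\mathbb P^-)\le8\delta^2\mathcal R^+/\sigma^2$.

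The Bretagnolle–Huber inequality [17, Thm. 14.2] states that $\mathbb P(E)+\mathbb Q(E^c)\ge\frac12e^{-\mathrm{KL}(\mathbb P\|\mathbb Q)}$. Applying it to the event that $A$ is played fewer than $T/2$ times yields
$$\mathcal R^++\mathcal R^-\ge\tfrac14T\Delta\,e^{-8\delta^2\mathcal R^+/\sigma^2}.$$
Therefore $\bar{\mathcal R}\,e^{8\delta^2\bar{\mathcal R}/\sigma^2}\ge T\Delta/8$, which implies both claims. $\square$

#### 3) Proof

**Upper bound.** Let $\mathbf F,\tilde{\mathbf F}\in\mathcal F$, possibly with different graphs, and let $\delta=\operatorname{dist}(\mathbf F,\tilde{\mathbf F})$. Fix $o\in[N]$ and $b\in[0,1]$.

Let $\mathbf M,\tilde{\mathbf M}$ be the Jacobians of $\mathbf y,\tilde{\mathbf y}$ at $b\mathbf e_o$. Entry $(i,j)$ is a derivative of the $i$th response on the cube of any triple containing $i,j,o$. By Lemma B.1(c), all entries of $\mathbf M-\tilde{\mathbf M}$ are at most $C\delta^{1-\varepsilon}$ in modulus.

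Differentiating (1) gives $\mathbf M=(\mathbf I-\mathbf A)^{-1}$, where $\mathbf A[i,j]=f'_{ij}(\mathbf y[j])$ is bounded by $\kappa$. The identity
$$\mathbf A-\tilde{\mathbf A}=(\mathbf I-\mathbf A)(\mathbf M-\tilde{\mathbf M})(\mathbf I-\tilde{\mathbf A})$$
transfers the estimate to $\mathbf A-\tilde{\mathbf A}$.

Both graphs are acyclic and all edge functions vanish at zero, so $\mathbf y[o]=\tilde{\mathbf y}[o]=b$. Column $o$ therefore gives
$$|f'_{io}(b)-\tilde f'_{io}(b)|\le C\delta^{1-\varepsilon}\qquad\text{for all }b\in[0,1].$$
Integrate from $0$, and apply Lemma B.2 with $U=\Omega$, $I=[0,1]$ and $E=J$. We obtain $\|\mathbf F-\tilde{\mathbf F}\|_J\le C\delta^{\beta_0}$ for every $\beta_0\in(0,\alpha)$. Lemma B.4 proves (i).

**Lower bound for large $\theta$.** Take $\zeta_*,\eta,V,g$ from Lemma B.3. Choose $p=2^q$ with $R(1-1/s)^p\le\eta/2$. Use a set $A$ of $s$ sources, a decoy $d$, and four further nodes:
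$$\begin{aligned}
\mathbf y[h]&=\mathbf z[h]+\textstyle\sum_{i\in A}\mathbf y[i],&
\mathbf y[u]&=\mathbf z[u]+\zeta_*(\mathbf y[h]/s)^p,\\
\mathbf y[v]&=\mathbf z[v]+\mathbf y[d]-\mathbf y[u],\qquad&
\mathbf y[k]&=\mathbf z[k]\pm g(\mathbf y[u]).
\end{aligned}$$
Always $\mathbf y[h]\in[0,s]$, and there are two cases.

- If $\mathbf y[h]\le s-1$, then $\mathbf y[u]\in[-\eta,1+\eta]$ and $\mathbf y[v]\in[-2,3]$.
- Otherwise, all selected nodes lie in $A\cup\{h\}$. Then $\mathbf y[u]$ lies between $0$ and $\zeta_*$, and $\mathbf y[v]=-\mathbf y[u]$.

All signals thus lie in $J$. Both operators belong to $\mathcal F$ once $\theta$ exceeds a threshold independent of $\delta$.

Summing the signals gives (P1), with $W=A\cup\{d\}$ and $P=g(\mathbf y[u])$. Selecting $k$ or $d$ forces the first case, in which $0\le P\le\delta$. This proves (P2). By symmetry, the $s$-subsets of $W$ containing $d$ share one mean of $P$, which is at most $\delta$.

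Under $A$, the event $\mathbf y[u]\in V$ has a positive probability $c_0$ independent of $\delta$. Since $g\ge0$ and $\beta<1$, (P3) holds for small $\delta$ with a gap of at least
$$c_0\delta^\beta-\delta\ge c_0\delta^\beta/2 .$$
Put $\delta=(2\Delta/c_0)^{1/\beta}$. Lemma B.5 gives both bounds on $\mathcal R^*_\Delta$. Taking $\Delta=cT^{-\beta/(2+\beta)}$ gives the bound on $\mathcal R^*$.

**Lower bound for large $N$.** Replace the edge $h\to u$ by $M$ parallel paths with $q$ new nodes each. Each new node applies $\zeta\mapsto\zeta^2/s$ to its predecessor and has a twin. The last node of each path feeds $u$ linearly, with weight $\zeta_*/(sM)$.

Since $\zeta^2/s\le\zeta$ on $[0,s]$, each path signal lies between $0$ and the sum of all inputs, which is at most $s$. A path without selected nodes outputs $s(\mathbf y[h]/s)^p$, and at most $s$ paths contain selected nodes. For $M\ge\max\{2Rs/\eta,R^2\}$, the case $\mathbf y[h]\le s-1$ therefore gives
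$$|\mathbf y[u]-\mathbf z[u]|\le R(1-1/s)^p+Rs/M\le\eta.$$
In the other case no path node is selected, and $\mathbf y[u]$ is as before. So (P1)–(P3) persist. Every row now has squared norm at most $sD^4\le\theta$, and $N\ge s+5+2Mq$ suffices. $\blacksquare$

### C. REMAINING PROOFS

#### 1) Proof of Theorem IV.3

**Upper bound.** We run the single-source recursion of [1, Sec. III-A] on shrinking complex discs. Let $\delta=\operatorname{dist}(\mathbf F,\tilde{\mathbf F})$. We may assume $\delta\le1$.

Number the nodes so that the edges of $\mathbf F$ go from smaller to larger indices. Put $Y_{jo}(b)=\mathbf y(b\mathbf e_o)[j]$, and define $\tilde Y_{jo}$ likewise. Lemma B.1(c), for a pair containing $j$ and $o$, gives $|Y_{jo}-\tilde Y_{jo}|\le C\delta^{1/2}$ on $[0,1]$.

Let $r_o=r\lambda^{o-N}$. We have $Y_{oo}(b)=b$, and $Y_{jo}=0$ for $j<o$. For complex $|b|\le r_o$, induction gives
$$|Y_{jo}(b)|\le\lambda^{j-o}|b|=(r_j/r_o)|b|,\qquad j\ge o.\tag{2}$$

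Fix $i$ and write $g_j=f_{ij}-\tilde f_{ij}$. By (2), the function
$$H_o(b)=g_o(b)+\sum_{j>o}g_j(Y_{jo}(b))\tag{3}$$
is holomorphic and bounded by $C$ on $|b|<r_o$. For $b\in[0,1]$, equation (1) for both operators gives
$$H_o=Y_{io}-\tilde Y_{io}+\sum_j\big(\tilde f_{ij}(\tilde Y_{jo})-\tilde f_{ij}(Y_{jo})\big),$$
so $|H_o|\le C\delta^{1/2}$ there.

Rescale the disc to the unit disc and apply Lemma B.2 with $I=[0,1/2]$. For an absolute $c_0>0$, this yields $|H_o|\le C\delta^{c_0}$ on $|b|\le r_o/2$. Downward induction on $o$, using (2) and (3), gives $|g_o|\le C\delta^{c_0}$ on the same disc. The exponent does not deteriorate in this step.

The three-circles theorem with radii $r_o/2$, $r/2$ and $r$ extends the estimate to $|b|\le r/2$. It multiplies the exponent by
$$\frac{\ln2}{\ln(2\lambda^{N-o})}\ge\frac{\ln2}{N\ln\lambda}.$$
Lemma B.2 with $U=\Omega$, $I=[0,r/2]$ and $E=J$ costs one more factor, which is independent of $N$. Hence $\|\mathbf F-\tilde{\mathbf F}\|_J\le C\delta^{c_2/N}$, where $c_2\in(0,1]$ depends only on $\Omega,R,\theta$. Lemma B.4 gives the upper bound.

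**Lower bound.** Put $L=\lfloor(N-5)/2\rfloor\ge\max\{3,N/4\}$. Use sources $A=\{i_1,i_2\}$, a decoy $d$, and a node that receives each of these three signals with weight one. Add a probe $k$ and a chain $v_1,\dots,v_L$ with twins, where
$$\mathbf y[v_l]=\tfrac32\mathbf y[v_{l-1}]-\tfrac9{16}\mathbf y[v_{l-2}]+u_l .$$
Here $u_l=\mathbf z[v_l]+\mathbf y[i_l]$ for $l\le2$, and $u_l=\mathbf z[v_l]$ otherwise. Terms with nonpositive index are zero. Solving the recursion gives
$$\mathbf y[v_l]=\sum_{o\le l}a_{l-o}u_o\in[0,\tfrac{27}8],\qquad a_j=(j+1)(\tfrac34)^j\le\tfrac{27}{16}.$$

We seek a combination of $m$th powers that almost vanishes under every single input. For $\tau=-\nu(2/3)^m$,
$$\sum_{j\ge0}a_j^m\tau^j=1-\nu+\sum_{j\ge2}(-\nu)^j\big((j+1)2^{-j}\big)^m.\tag{4}$$
As $m\to\infty$, the last sum tends to zero uniformly in $\nu\in[1/2,2]$, by dominated convergence. So for all $m\ge m_0$, where $m_0\ge6$ is absolute, (4) vanishes at some such $\nu$. Fix this root, and note that $|\tau|\le(3/4)^m\le1/2$.

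Let $Q=-\sum_{l=1}^L\tau^{l-1}\mathbf y[v_l]^m$. If only $u_o$ is nonzero, then $Q=\gamma_ou_o^m$. Because (4) vanishes,
$$\gamma_o=\tau^{o-1}\sum_{j>L-o}a_j^m\tau^j,\qquad|\gamma_o|\le2(\tfrac{27}{16})^m|\tau|^L\le2^m(\tfrac34)^{mL}\le1 .$$
Define the edges into the probe by
$$P=D^{-m}\big(Q-\gamma_1\mathbf y[i_1]^m-\gamma_2\mathbf y[i_2]^m\big).$$
This row has squared norm at most $4$, and the other rows at most $4D^2$. After enlarging $m_0$,
$$|P|\le4^{-m}\big(2(27/8)^m+2\big)\le1/8 .$$
So all signals lie in $[-4,4]$, both operators belong to $\mathcal F$, and (P1) holds with $W=A\cup\{d\}$.

If the probe is selected, at most one other node is. Thus (P2) holds with $\delta=(3/4)^{mL}$.

On $\{i_1,d\}$ and $\{i_2,d\}$ we have $P=0$. On $A$, with inputs $b_1,b_2$, the term $l=2$ of $Q$ equals $\nu(b_1+\frac23b_2)^m$. The terms $l\ge3$ total at most $2\tau^2(27/8)^m\le8(3/2)^m$ in modulus. Since $b_1+\frac23b_2\ge8/5$ with positive probability, there is an absolute $c_3>0$ such that
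$$D^m\,\mathbb EP\ge c_3(8/5)^m-8(3/2)^m-3\ge1,$$
after enlarging $m_0$ once more. Hence (P3) holds with $\Delta\ge D^{-m}$.

Lemma B.5 now gives regret at least
$$c\min\{(4/3)^{2mL},\,TD^{-m}\}.$$
The choice $m=m_0$ proves the second assertion, because $(4/3)^{2m_0L}\ge(4/3)^{3N}\ge2^N$. The choice $m=m_0+\lceil\ln T/(2L\ln\frac43)\rceil$ proves the first, because $2L\ln\frac43\ge N/7$. $\blacksquare$

#### 2) Proof of Theorem IV.4

The construction computes a function of a secret super arm below the noise level and amplifies only the result.

**Construction.** Let $p=2^q\in[s\Lambda,2s\Lambda)$ and $L=\lceil10p\Lambda\rceil$. Define $\varepsilon$ by $4\varepsilon^p(3/2)^L=1$. Since $\Lambda\ge\max\{s,5\}$,
$$\varepsilon\le e^{-4\Lambda},\qquad16\varepsilon^2\le128p\varepsilon\le e^{-2\Lambda}.\tag{5}$$

There are $\lfloor N/2\rfloor$ sources and $s$ decoys. Each of their inputs is uniform on $[1-1/p,1]$ with probability $1-1/s$, and uniform on $[0,1]$ otherwise. Its mean satisfies $\bar b\ge0.725$. All other inputs are uniform. One extra node receives each decoy's signal with weight $2^{-12}/(s\bar b)$.

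Add a path $v_0,\dots,v_{q+L}$. Its first $q$ edges are $\zeta\mapsto\zeta^2/4$. Its last $L$ edges are
$$\psi(\zeta)=\tfrac32\zeta(1-\zeta/8).$$
Each path node has a twin, except that the last twin uses weight $-31/32$. The path therefore contributes $\mathbf y[v_{q+L}]/32$ to the payoff, besides the twins' own inputs. There are $s+1+2(q+L+1)\le50s\Lambda^2\le N/2$ nodes in use other than sources.

For an $s$-set $S$ of sources, the instance $\mathbf F^S$ connects each member of $S$ to $v_0$ with weight $4\varepsilon/s$. The instance $\mathbf F^0$ has no such edges. On $[0,4]$, the map $\psi$ is increasing, concave and $\frac32$-Lipschitz, with values in $[0,3]$. Thus the signals of $v_0,\dots,v_q$ lie in $[0,2]$, and the later ones in $[0,4]$.

**Gaps.** Put $\bar z=\frac1s\sum_{i\in S}\mathbf z[i]$. If no path node is selected, then under $\mathbf F^S$,
$$\mathbf y[v_j]=4(\varepsilon\bar z)^{2^j}\quad(j\le q),\qquad\mathbf y[v_{q+l}]\le(2/3)^{L-l}\bar z^p\quad(0\le l\le L),\tag{6}$$
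with equality for $l=0$. The arguments of $\psi$ sum to at most $2$, so the factors $1-\zeta/8$ multiply to at least $3/4$. Hence $\mathbf y[v_{q+L}]\in[\frac34\bar z^p,\bar z^p]$.

- Playing $S$ gives $\mathbb E\bar z^p\ge(1-1/s)^s(1-1/p)^p\ge1/16$. So $\mu(S)\ge s\bar b+6\cdot2^{-12}$.
- Any other $s$-set of sources and decoys has $\bar z^p\le(1-1/s)^p\le e^{-\Lambda}\le1/64$. Its expected payoff is at most $s\bar b+3\cdot2^{-12}$.
- In every instance, each remaining super arm has expected payoff at most $(s-1)\bar b+\frac12+2^{-12}+\frac18\le s\bar b-\frac1{16}$.

Under $\mathbf F^S$, the set $S$ is thus uniquely optimal and $\Delta_{\min}\ge2^{-11}$. Under $\mathbf F^0$, the decoy set is uniquely optimal and $\Delta_{\min}\ge2^{-12}/s$. There, every $s$-set of sources has gap $2^{-12}$.

**Information.** Fix a super arm $\mathbf x\ne S$, and compare $\mathbf F^S$ with $\mathbf F^0$ on the same inputs. Only path nodes and their twins differ. We claim that each has mean squared difference at most $e^{-2\Lambda}$.

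Suppose first that none of $v_0,\dots,v_q$ is selected. Their differences are at most $4\varepsilon$. Some member of $S$ is unselected, so the difference at $v_q$ is at most $(2/3)^Le^{-\Lambda}$. By the Lipschitz bound, all later differences are at most $e^{-\Lambda}$, whichever later nodes are selected.

Otherwise, let $v_j$ be the first selected node among $v_0,\dots,v_q$, with uniform input $b$. Earlier differences are at most $4\varepsilon$. At $v_j$, the logarithm of the ratio of the two signals lies in $[0,4\varepsilon/b]$. Squaring doubles this logarithm. Applying $\psi$, or adding a common nonnegative input, keeps it nonnegative and does not increase it. All differences from $v_j$ onward are therefore at most $4\min\{1,4p\varepsilon/b\}$. Since $\int_0^1\min\{1,a/b\}^2db\le2a$, their mean square is at most $128p\varepsilon$. The claim follows from (5).

Consequently, one round of $\mathbf x\ne S$ has divergence at most
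$$\chi:=\frac{Ne^{-2\Lambda}}{2\sigma^2},\qquad\text{where}\quad sK\chi\le se^{-\Lambda-5}\le\frac18 .\tag{7}$$
The decoy set has divergence zero. By (5) and (6), one round of $S$ has divergence at most $(16N\varepsilon^2+18/5)/(2\sigma^2)\le2/\sigma^2$.

**Part (i).** Let $T'=\min\{T,\lfloor K/4\rfloor\}$, and let $E_S$ be the event that $S$ is played within $T'$ rounds. Since $\sum_S\mathbb P^0(E_S)\le T'$, some $S$ has $\mathbb P^0(E_S)\le1/4$.

Stop the interaction when $S$ is first chosen, before its feedback, or at time $T'$. By (7), the stopped histories under $\mathbf F^0$ and $\mathbf F^S$ have divergence at most $1/8$. Pinsker's inequality gives $\mathbb P^S(E_S)\le1/2$. The regret under $\mathbf F^S$ is therefore at least $2^{-12}T'$.

**Part (ii).** Apply the Bretagnolle–Huber inequality to the event that $S$ is played at least $T/2$ times. This gives
$$\mathcal R^0(T)+\mathcal R^S(T)\ge cTe^{-\mathrm{KL}(\mathbb P^0\|\mathbb P^S)}.$$
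The assumption on the policy thus forces $\mathrm{KL}(\mathbb P^0\|\mathbb P^S)\ge(1-o(1))\ln T$ for every $S$.

Under $\mathbf F^0$, the $s$-sets of sources are played at most $2^{12}\mathcal R^0(T)$ times in expectation. All suboptimal super arms together are played at most $2^{12}s\mathcal R^0(T)$ times in expectation. Summing the divergences over $S$ and using (7), we obtain
$$(1-o(1))K\ln T\le2^{12}\Big(\frac2{\sigma^2}+sK\chi\Big)\mathcal R^0(T)\le\frac{2^{14}}{\sigma^2}\,\mathcal R^0(T).\qquad\blacksquare$$
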